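# A Tractability Threshold for Variationally Coherent Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of global optimization in *variationally coherent* problems, a non-convex class on which stochastic mirror descent is known to converge almost surely. This cost is governed by the width of the plateaus that the objective can have on the way to its minimizer. Suppose that, in dimension $d$, moving a fraction $\delta$ of the way from any $\varepsilon$-suboptimal point to the minimizer lowers the objective by at least $\eta$. For $\delta\le1/(8d)$, we compute a $2\varepsilon$-solution from approximate function values in time polynomial in $d$ and $\log(1/\eta)$, without smoothness. For larger $\delta$, we show that $2^{\Omega(\delta d)}$ queries are necessary, even with exact derivatives. The threshold of tractability is therefore $1/d$, up to a logarithmic factor. Consequently, uniformly analytic coherent problems are solvable in polynomial time, and a Denjoy–Carleman class of coherent problems escapes the curse of dimensionality if and only if it is quasi-analytic. We also show that coherent polynomial programs of any fixed degree can be solved to any accuracy in deterministic polynomial time.

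## 1 Introduction

Zhou, Mertikopoulos, Bambos, Boyd and Glynn [16] showed that stochastic mirror descent finds a global minimizer $x^*$ of $g$ with probability 1 whenever $\langle\nabla g(x),x-x^*\rangle>0$ outside the solution set. They called this property variational coherence. It is much weaker than pseudo-convexity or star-convexity. Their guarantee is asymptotic, as are the later guarantees for the general class [13, 17]. They gave a rate under a strong form of coherence and doubted that one could be obtained in general. This leaves a basic question: *which coherent problems can be solved efficiently?*

The known answers require $g$ to decrease at a definite speed at every point on the way to $x^*$. Lee and Valiant [10] minimize star-convex functions in time polynomial in $d$ and $\log(1/\varepsilon)$. Anagnostides, Farina, Sandholm and Zhang [1] use gradients to do the same for $\gamma$-quasar-convex functions [5], with polylogarithmic dependence on $1/\gamma$. For smooth problems satisfying only the Minty condition $\langle\nabla g(x),x-x^*\rangle\ge0$, they compute approximate stationary points in polynomial time. They also show that finding a Minty solution can take exponentially many queries. For explicitly given objectives, Slot, Steurer and Wiedmer [15] proved that convex polynomials can be minimized over polyhedra in polynomial time.

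These results do not cover even coherent polynomials of degree six. For these, $\langle\nabla g(x),x-x^*\rangle$ can be doubly exponentially small at points that are far from optimal (Example 2.4).

**Our Contributions.** We measure coherence by the decrease of $g$ over a finite fraction $\delta$ of the segment to $x^*$. This allows spurious critical points and flat regions. We then locate the value of $\delta$ at which global optimization becomes hard.

1. For $\delta\le1/(8d)$, Lipschitz coherent problems are solvable in polynomial time from approximate values, even if the decrease is exponentially small (Theorem 4.1). This also yields sample complexity bounds in the stochastic model of [16] (Corollary 4.2).
2. For larger $\delta$, every algorithm needs $2^{\Omega(\delta d)}$ queries (Theorem 4.3). The hard instances are infinitely differentiable and satisfy the strict definition of [16].
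3. For analytic objectives, coherence needs no quantitative strengthening (Corollary 4.4). Quasi-analyticity is exactly the regularity under which coherence removes the curse of dimensionality (Theorem 4.5).
4. Coherent polynomial programs of fixed degree, over possibly unbounded polyhedra, are solvable in deterministic polynomial time on a Turing machine (Theorem 4.6). In fixed degree, this extends the minimization result of [15] from convexity to coherence.

The main difficulty is a conflict of scales. To see past a plateau of relative width $1/d$, we sample at distance about $d^{-1/2}$ from the center of the current ellipsoid. A cut through so distant a point is too shallow for the ellipsoid method. However, a random sample is also nearly orthogonal to the unknown minimizer, and this supplies a second linear inequality at no cost. Neither inequality need shrink the ellipsoid, but their product always does.

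Several ingredients come from earlier work. Gaussian smoothing, differentiation in the smoothing radius, and searching over many radii are ideas of Lee and Valiant [10]. Their theorem needs no continuity, whereas ours depends polylogarithmically on a Lipschitz constant. Multiplying two *parallel* cuts is classical [2]. Gaussians about $d$ times narrower than the localization region appear in convex bandits [9]. Our treatment of constraints adapts the gauge extensions of [3, 11].

## 2 Setup and Preliminaries

Let $d\ge2$, let $\|\cdot\|$ denote the Euclidean or operator norm, and consider

$$\text{minimize } g(x)\quad\text{subject to } x\in\mathcal X\subset\mathbb R^d. \tag{Opt}$$

We write $g^*=\min_{\mathcal X}g$, and call $x\in\mathcal X$ an *$\varepsilon$-solution* if $g(x)\le g^*+\varepsilon$. Except in Section 4.4, we assume the following.

**Assumption 1.** $\mathcal X$ is convex and compact, and $B(0,r)\subset\mathcal X\subset B(0,R)$. We can evaluate $t(x)=\min\{t\ge1:x/t\in\mathcal X\}$.

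**Assumption 2.** $g$ is $L$-Lipschitz on $\mathcal X$. An oracle *with tolerance $\tau$* reports $g(x)$ at any $x\in\mathcal X$, with an arbitrary error of magnitude at most $\tau$.

The constants $r,R,L$ are known. Except in Section 4.4, time is measured in the real-number model, with unit cost for elementary functions and Gaussian samples.

### 2.1 Coherence and Its Modulus

Given $x^*$, write $x_s=x+s(x^*-x)$.

**Definition 2.1.** (Opt) is *coherent*, with *center* $x^*\in\mathcal X$, if $g(x_s)\le g(x)$ for all $x\in\mathcal X$ and $s\in[0,1]$. Its *modulus at width $\delta\in(0,1]$* is

$$\eta_\delta(\varepsilon)=\inf\{g(x)-g(x_\delta):x\in\mathcal X,\ g(x)>g^*+\varepsilon\}.$$

A center is a global minimizer, and $\eta_\delta(\varepsilon)$ is nondecreasing in $\delta$. Coherence is also called star quasiconvexity [8]. For continuously differentiable $g$, it is equivalent to

$$\langle\nabla g(x),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X. \tag{2.1}$$

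As in [16], the problem is *variationally coherent* if (2.1) holds for every minimizer $x^*$, with equality exactly when $x$ is a minimizer. In that case compactness gives $\eta_\delta(\varepsilon)>0$ for all $\delta,\varepsilon>0$. We prove our upper bounds for all coherent problems, and our lower bounds for variationally coherent ones.

### 2.2 Examples

*Example 2.1 (Quasar-convex and strongly coherent problems).* A $\gamma$-quasar-convex function satisfies $g(x_s)\le g(x)-\gamma s(g(x)-g^*)$, so $\eta_\delta(\varepsilon)\ge\gamma\delta\varepsilon$. Convex and star-convex functions have $\gamma=1$. The strong coherence condition of [16] is $\langle\nabla g(x),x-x^*\rangle\ge\frac c2\|x-x^*\|^2$. Integrating it along the segment gives $\eta_\delta(\varepsilon)\ge c\delta\varepsilon^2/(4L^2)$.

*Example 2.2 (Polynomials).* Here a bound on the modulus is automatic.

**Proposition 2.2.** *If $g$ is a coherent polynomial of degree at most $k$, then $\eta_\delta(\varepsilon)\ge(\delta/4)^k\varepsilon$.*

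*Proof.* The polynomial $p(s)=g(x)-g(x_s)$ lies between $0$ and $p(\delta)$ on $[0,\delta]$. By Chebyshev's extremal inequality, a polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(2z)^k$ at $z\ge1$. Hence $g(x)-g^*=p(1)\le(4/\delta)^kp(\delta)$. ∎

*Example 2.3 (Analytic objectives).* Call $g$ *$(M,\varrho)$-analytic* if it extends holomorphically to $\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal X)<2\varrho R\}$, with absolute value at most $M$. The supplement proves the following bound.

**Proposition 2.3.** *If $g$ is coherent and $(M,\varrho)$-analytic, and $\varepsilon\le M$, then*
$$\log\frac{2M}{\eta_\delta(\varepsilon)}\le C_\varrho\log\frac2\delta\,\log\frac{2M}\varepsilon,$$
*where $C_\varrho$ depends only on $\varrho$.*

*Example 2.4 (Beyond pointwise decrease).* On the unit ball, let

$$q(x)=\|x\|^2\Big[x_1^2+\sum_{i<d}(x_i-x_{i+1}^2)^2+(x_d-\tfrac12)^2\Big],\qquad g(x)=\int_0^1q(tx)\,\frac{dt}t,$$

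where subscripts denote coordinates. Then $\langle\nabla g(x),x\rangle=q(x)>0$ for $x\ne0$, so $g$ is a variationally coherent sextic. At the point with $x_d=1/2$ and $x_i=x_{i+1}^2$, we have $q(x)\le2^{-2^d}$, while

$$g(x)-g^*\ge\frac1{16}\int_0^1t(1-t)^2\,dt=\frac1{192}.$$

Any quasar-convexity constant $\gamma$ therefore has $\log(1/\gamma)=\Omega(2^d)$. By contrast, $\eta_{1/(8d)}(\varepsilon)\ge(32d)^{-6}\varepsilon$.

### 2.3 The Two-Sided Cutting Method

We first remove the constraint. For $x\in\mathbb R^d$, set

$$\pi(x)=x/t(x),\qquad \hat g(x)=g(\pi(x))+2LR\,(t(x)-1),\qquad \hat L=4LR/r.$$

**Lemma 2.4.** *The function $\hat g$ is $\hat L$-Lipschitz. If $x^*$ is a center, $x\in\mathbb R^d$ and $y=\pi(x)$, then*
$$\hat g(x)-\hat g(x_s)\ge g(y)-g(y_s)\ge0\quad\text{for all }s\in[0,1].$$

One evaluation of $\hat g$ costs one oracle call. The algorithm receives a number $0<\eta\le\min\{\eta_{1/(8d)}(\varepsilon),\varepsilon,LR\}$ and uses the parameters

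$$\Lambda=\log\frac{4dLR^2}{r\eta},\qquad T=\lceil10^6d^2\Lambda\rceil,\qquad \tau=\eta T^{-22},\qquad \sigma^2=\frac1{32d^2\log T},\qquad\lambda=\frac1{56d}.$$

It maintains an ellipsoid $\{c+Ay:\|y\|\le1\}$ and works with $h(y)=\hat g(c+Ay)$.

---

**Algorithm 1** Two-sided cutting

Set $c=0$ and $A=RI$. Repeat the following steps $T$ times.

1. Evaluate $h$ at $T$ independent samples from $\mathcal N(0,\sigma^2I)$. Let $y^-$ and $y^+$ have the smallest and largest reported values. Stop if these values differ by less than $\eta-2\tau$, or if some sample has norm greater than $d^{-1/2}$.
2. Use Lemma 3.2 to obtain a unit vector $n$ and a point $w\in[y^-,y^+]$. Stop if nothing is returned. If $\langle n,w\rangle<0$, replace $w$ by $0$.
3. Compute
$$\beta=\langle n,w\rangle+\tfrac1{4d},\qquad z=\tfrac12n+d\,w,\qquad v=\beta z-n,$$
$$P=I+\tfrac\lambda2(nz^\top+zn^\top),\qquad \rho^2=1+\lambda\beta+\tfrac{\lambda^2}4v^\top P^{-1}v.$$
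4. Replace $(c,A)$ by $\big(c+\frac\lambda2AP^{-1}v,\ \rho AP^{-1/2}\big)$.

On termination, return the queried point of $\mathcal X$ with the smallest reported value of $g$.

---

## 3 Cutting Across Plateaus

This section describes one iteration on a coherent problem. Write $u=A^{-1}(x^*-c)$, and assume that $\|u\|\le1$ and $\|A\|\le2^TR$. The proofs are in the supplement.

The first lemma says that a narrow plateau cannot contain all the samples. It is the only place where the modulus enters.

**Lemma 3.1.** *With probability at least $1-3T^{-3}$, both of the following hold in Step 1.*

1. *Every sample $y$ satisfies $\|y\|\le d^{-1/2}$ and $\langle y,u\rangle\ge-1/(2d)$.*
2. *Either $\pi(c+Ay)$ is an $\varepsilon$-solution for some sample $y$, or the values of $h$ at two samples differ by at least $\eta$.*

The second lemma turns a difference in values into a cut. It also prevents the normal from pointing along very short axes of the ellipsoid.

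**Lemma 3.2.** *Suppose that $y^\pm$ lie in the unit ball, and that the reported value at $y^+$ exceeds that at $y^-$ by at least $\eta-2\tau$. Using at most $T^{64}$ evaluations and $\operatorname{poly}(T)$ time, one can find, with probability at least $1-T^{-3}$, a unit vector $n$ and a point $w\in[y^-,y^+]$ such that*

$$\langle n,u-w\rangle\le\frac1{4d},\qquad \|A^{-\top}n\|\le\frac{T\hat L}\eta+\frac{\|A^{-1}\|}{T^2}. \tag{3.1}$$

The third lemma measures progress through $H=(AA^\top)^{-1}$. Primes denote quantities after Step 4.

**Lemma 3.3.** *Suppose that (3.1) holds, $\|w\|\le d^{-1/2}$, and $\langle w,u\rangle\ge-1/(2d)$. Then $\|u'\|\le1$, $\|A'\|\le2\|A\|$, and*

$$\log\det H'\ge\log\det H+\frac1{448d},\qquad \sqrt{\operatorname{tr}H'}\le\sqrt{\operatorname{tr}H}+\frac{T\hat L}\eta.$$

## 4 Global Complexity Results

### 4.1 Polynomial-Time Convergence

**Theorem 4.1.** *Let (Opt) be coherent, and let $0<\eta\le\min\{\eta_{1/(8d)}(\varepsilon),\varepsilon,LR\}$. With probability at least $1-1/T$, Algorithm 1 returns a $2\varepsilon$-solution. Its running time is*

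$$\operatorname{poly}\Big(d,\ \log\frac{LR}\eta,\ \log\frac Rr\Big),$$

*and the oracle tolerance it requires is $\eta$ divided by a polynomial in the same quantities.*

*Remark 4.1.* The proof combines the three lemmas. Until an $\varepsilon$-solution is queried, every iteration produces a valid update. The determinant of $H$ then grows exponentially, while its trace grows polynomially. This cannot continue for $T$ iterations. The exponents in Lemma 3.2 were chosen for ease of verification, and we make no claim of practical efficiency.

The theorem transfers directly to stochastic objectives $g(x)=\mathbb E[G(x;\xi)]$.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, a $2\varepsilon$-solution can be found with probability at least $1-2/T$ from either of the following:*

1. *$\operatorname{poly}(d,\Lambda)(1+V^2/\eta^2)$ independent unbiased values of variance at most $V^2$;*
2. *$\operatorname{poly}(d,\Lambda)(1+V^2R^2/\eta^2)$ independent unbiased gradients of second moment at most $V^2$, if $g\in C^1$.*

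*Proof.* In the first case, median-of-means estimation gives tolerance $\tau$ from $O((1+V^2/\tau^2)\log T)$ samples per query, with total failure probability at most $1/T$. In the second case, let $U$ be uniform on $[0,1]$. Then $\langle\nabla G(Ux;\xi),x\rangle$ has mean $g(x)-g(0)$ and variance at most $V^2R^2$. Apply the first case to $g-g(0)$. ∎

By Proposition 2.2, coherent polynomials of fixed degree thus admit the rate $n^{-1/2}$ from $n$ stochastic gradients, up to logarithms and a factor polynomial in $d$.

### 4.2 Hardness Above the Threshold

A *local oracle* returns information determined by the restriction of $g$ to an arbitrarily small neighborhood of the query. For example, it may return the exact value and all derivatives.

**Theorem 4.3.** *Let $d\ge6$ and $5/(d-1)\le\delta\le1$. There is a polytope with $r=1/(2d)$ and $R=2$, and a family of $C^\infty$ variationally coherent objectives on it with*
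$$L=O(d^{3/2}),\qquad \|\nabla^2g\|=O(d^3),\qquad \eta_\delta(1)\ge\delta/2,$$
*for which the following holds. Any randomized algorithm that finds a $2$-solution of each objective with probability at least $1/2$, using at most $N$ local queries, has*

$$N+1\ge2^{\delta(d-1)/5-3}.$$

For these instances, $\log(LR/\eta_\delta(1))$ and $\log(R/r)$ are $O(\log d)$. Hence Theorem 4.1 fails, for every algorithm, if $1/(8d)$ is replaced by any width $\delta$ with $\delta d/\log d\to\infty$. The remaining logarithmic gap is open, as is the exact growth of the complexity above the threshold.

### 4.3 Analytic and Quasi-Analytic Problems

Theorem 4.3 with $\delta=1/2$ shows that smoothness and variational coherence together do not imply tractability. Analyticity changes this. Cauchy's estimate gives $L\le M/(2\varrho R)$ for an $(M,\varrho)$-analytic objective, so Proposition 2.3 and Theorem 4.1 yield the following.

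**Corollary 4.4.** *For fixed $\varrho$, an $\varepsilon$-solution of any coherent $(M,\varrho)$-analytic problem can be found with probability at least $0.99$ in time $\operatorname{poly}(d,\log(M/\varepsilon),\log(R/r))$.*

We can identify exactly how much regularity is needed. Let $(M_k)_{k\ge0}$ be a positive log-convex sequence with $M_0=1$. Let $\mathcal C_d$ consist of the smooth functions on the unit ball of $\mathbb R^d$ with $|\partial_v^kg|\le M_k$ for all $k\ge1$ and all unit vectors $v$.

**Theorem 4.5.**

1. *Suppose that $\sum_kM_{k-1}/M_k=\infty$. Then an $\varepsilon$-solution of every coherent problem in $\mathcal C_d$ can be found with probability at least $0.99$ in time $K(\varepsilon)d^{C}$, using a positive tolerance. Here $C$ is absolute, and $K(\varepsilon)$ depends only on $\varepsilon$ and $(M_k)$.*
2. *Suppose that $\sum_kM_{k-1}/M_k<\infty$. Then there is an $\varepsilon>0$ such that, for every $d$ and every positive tolerance, finding $\varepsilon$-solutions of the variationally coherent problems in $\mathcal C_d$ with probability at least $1/2$ requires at least $2^{d-1}-1$ evaluations.*

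Divergence of this series is the Denjoy–Carleman criterion for quasi-analyticity. The first part uses a qualitative Remez inequality for quasi-analytic functions; quantitative versions appear in [12].

### 4.4 Coherent Polynomial Programming

Finally, we turn to the Turing model. The input consists of a rational polyhedron $\mathcal X$, a rational $\varepsilon>0$, and a rational polynomial $g$ of degree $k\ge1$, given by all $\binom{d+k}k$ of its coefficients. We are promised that $g$ has a center in $\mathcal X$.

**Theorem 4.6.** *An $\varepsilon$-solution can be computed deterministically, in time polynomial in the binary length of the input, in each of the following cases:*

1. *$\mathcal X$ is bounded and $k$ is arbitrary;*
2. *$\mathcal X$ is arbitrary and $k$ is fixed.*

The second case rests on a singly exponential bound for the norm of a center. General quartics can have doubly exponentially large minimizers. For convex polynomials, [15] rules this out using the Hessian, and also covers sparse inputs of arbitrary degree. Our bound uses only (2.1).

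---

# Supplementary Material

The proofs follow the order of the main text. Auxiliary notation is local to each proof.

## A Setup and Preliminaries

### Proof of Proposition 2.3

Fix $x$ with $g(x)>g^*+\varepsilon$. The function $p(z)=g(x)-g(x+z(x^*-x))$ is holomorphic and bounded by $2M$ on $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\varrho\}$. On $[0,\delta]$ we have $0\le p\le p(\delta)$. Since $p(1)>\varepsilon$, the identity theorem gives $p(\delta)>0$.

Let $\mathsf G$ be the Green function of $\Omega$, and let $D=1+2\varrho$. Then $0\le\mathsf G(z,t)\le\log(D/|z-t|)$. The function

$$U(z)=\frac1\delta\int_0^\delta\mathsf G(z,t)\,dt$$

is harmonic on $\Omega\setminus[0,\delta]$, vanishes on $\partial\Omega$, and is at most $\bar U=\log(2eD/\delta)$. Also $U(1)\ge c_\varrho:=\inf_{t\in[0,1]}\mathsf G(1,t)>0$.

The function
$$\log\frac{|p(z)|}{2M}+\frac{U(z)}{\bar U}\log\frac{2M}{p(\delta)}$$
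is subharmonic on $\Omega\setminus[0,\delta]$, with nonpositive upper limits at the boundary. It is therefore nonpositive throughout $\Omega$. Evaluating at $1$ gives
$$\log\frac{2M}{p(\delta)}\le\frac{\bar U}{c_\varrho}\log\frac{2M}\varepsilon.\qquad∎$$

### Proof of Lemma 2.4

The function $t(\cdot)$ is $1/r$-Lipschitz, so $\pi$ is $(1+R/r)$-Lipschitz. This gives the Lipschitz bound.

For fixed $x$, the map $t\mapsto g(x/t)$ is $LR$-Lipschitz on $[t(x),\infty)$. Consequently,

$$\hat g(x)\le g(x/t)+2LR(t-1)\quad\text{for every }t\ge t(x). \tag{A.1}$$

Now put $t=t(x)$ and $t'=t-s(t-1)\ge1$. The point $x_s/t'=y+(s/t')(x^*-y)$ belongs to $\mathcal X$. Its distance from $y_s$ is at most $2Rs(1-1/t')\le2Rs(t-1)$. Applying (A.1) to $(x_s,t')$ gives

$$\hat g(x_s)\le g(y_s)+2LRs(t-1)+2LR(t'-1)=g(y_s)+2LR(t-1).$$

Subtract this from $\hat g(x)=g(y)+2LR(t-1)$. ∎

## B Cutting Across Plateaus

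The numerical comparisons below use $T\ge10^6d^2\Lambda$ and $\Lambda\ge\log(4d)>2$. Throughout, $Z\sim\mathcal N(0,I)$.

### Proof of Lemma 3.1

For $Y=\sigma Z$, Chernoff bounds give

$$\mathbb P\big(\langle Y,u\rangle<-\tfrac1{2d}\big)\le e^{-1/(8d^2\sigma^2)}=T^{-4},\qquad
\mathbb P(\|Y\|>d^{-1/2})\le2^{d/2}T^{-8d}\le T^{-4}.$$

The first assertion thus fails with probability at most $2T^{-3}$.

Let $\mu=\mathcal N(0,\sigma^2I)$, and let $S$ be the set of $y$ for which $\pi(c+Ay)$ is an $\varepsilon$-solution. If $\mu(S)\ge1/4$, all samples miss $S$ with probability at most $(3/4)^T\le T^{-3}$.

Otherwise, let $m$ be a median of $h$ under $\mu$. The set $D=\{h\le m\}\setminus S$ has $\mu(D)\ge1/4$. Put $\delta=1/(8d)$ and $\Phi(y)=y+\delta(u-y)$. By Lemma 2.4 and the choice of $\eta$,

$$\Phi(D)\subset\{h\le m-\eta\}.$$

The image of $\mu$ under $\Phi$ is $\nu=\mathcal N(\delta u,\kappa\sigma^2I)$, where $\kappa=(1-\delta)^2$. Gaussian integration gives

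$$\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu
=[\kappa(2-\kappa)]^{-d/2}\exp\frac{\delta^2\|u\|^2}{(2-\kappa)\sigma^2}
\le(1-4\delta^2)^{-d/2}\sqrt T\le2\sqrt T.$$

Since $\nu(\Phi(D))\ge1/4$, the Cauchy–Schwarz inequality yields $\mu(\Phi(D))\ge1/(32\sqrt T)$. Also $\mu\{h\ge m\}\ge1/2$. The samples meet both sets, except with probability at most $2e^{-\sqrt T/32}\le T^{-3}$. ∎

### Proof of Lemma 3.2

We break the proof into four steps.

**1. Smoothing.** Let $h^-$ be the value reported at $y^-$, and define

$$f(y)=\min\{1,\max\{0,(h(y)-h^-)/\eta\}\}.$$

This function is coherent on $\mathbb R^d$ with center $u$, and we can evaluate it within $T^{-22}$. Its Lipschitz constant is at most $2^TR\hat L/\eta\le e^{2T}$. Moreover, $f(y^+)-f(y^-)\ge1-4\tau/\eta\ge3/4$.

For $m\in\mathbb R^d$ and $s>0$, set $F(m,s)=\mathbb Ef(m+sZ)$ and

$$a(m,s)=\mathbb E[f(m+sZ)Z]=s\nabla_mF,$$
$$b(m,s)=\mathbb E[f(m+sZ)(\|Z\|^2-d)]=s\,\partial_sF=s^2\Delta_mF.$$

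By coherence, $F(u+t(m-u),ts)$ is nondecreasing in $t>0$. Differentiating at $t=1$ gives

$$\langle a,u-m\rangle\le sb. \tag{B.1}$$

Differentiating the Gaussian density and using $0\le f\le1$ gives

$$|b|\le\sqrt{2d},\qquad s^2\|\nabla_m^2F\|\le\sqrt2,\qquad s^3|\partial_l^3F|\le3,\qquad |s\,\partial_sb|\le4d, \tag{B.2}$$

where $\partial_l=\partial/\partial m_l$. For the last bound, note that $s\,\partial_sb=\mathbb E[f(m+sZ)((\|Z\|^2-d)^2-2\|Z\|^2)]$.

**2. A good test pair exists.** Put $\theta=T^{-3}$ and

$$w_i=y^-+iT^{-15}(y^+-y^-)\quad(0\le i\le T^{15}),\qquad s_j=T^{-7}e^{-j\theta}\quad(0\le j\le3T^4).$$

The *test pairs* are $(m,s_j)$ with $m=w_i$ or $m=w_i\pm\theta s_je_l$, where $e_l$ is a coordinate vector. We call $w_i$ the base point of the pair. There are at most $T^{20}$ test pairs. We claim that one of them satisfies

$$\|a\|\ge2T^{-8},\qquad s|b|\le\|a\|/(2T). \tag{B.3}$$

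Suppose first that $|b(w_i,s_j)|\ge T^{-2}$ for some $i,j$. Since $b=s^2\Delta_mF$, there is an $l$ for which $\phi(t)=a_l(w_i+ts_je_l,s_j)$ has $|\phi'(0)|\ge1/(dT^2)$. By (B.2), $|\phi''|\le3$. Hence

$$|\phi(\theta)-\phi(-\theta)|\ge\frac{2\theta}{dT^2}-3\theta^2\ge\frac1{dT^5}.$$

One of the two corresponding test pairs has $\|a\|\ge1/(2dT^5)$. It also has $s|b|\le\sqrt{2d}\,T^{-7}$, so it satisfies (B.3).

Suppose instead that $|b(w_i,s_j)|<T^{-2}$ for all $i,j$. By (B.2), $|b(y^\pm,s)|\le T^{-2}+4d\theta\le2T^{-2}$ for all $s\in[s_0e^{-3T},s_0]$. Integrating in $\log s$, and using the Lipschitz bound at the smallest radius, gives

$$|F(y^\pm,s_0)-f(y^\pm)|\le\frac6T+e^{2T}s_0e^{-3T}\sqrt d\le\frac18.$$

Thus $F(y^+,s_0)-F(y^-,s_0)\ge1/2$. The segment $[y^-,y^+]$ has length at most 2, so $\|a(\cdot,s_0)\|\ge s_0/4$ somewhere on it. By (B.2), $a(\cdot,s_0)$ is $\sqrt2/s_0$-Lipschitz. At the nearest base point, therefore,
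$$\|a\|\ge s_0/4-\sqrt2\,T^{-8}\ge s_0/8.$$
There $s_0|b|\le s_0T^{-2}$, so (B.3) holds again.

**3. The procedure.** At each test pair, estimate $a$ and $b$ by empirical means $\hat a,\hat b$ of $T^{44}$ samples. Including the oracle errors, the triangle inequality in $L^2$ gives

$$\mathbb E\|\hat a-a\|^2\le4dT^{-44},\qquad \mathbb E|\hat b-b|^2\le8dT^{-44}.$$

By Markov's inequality and a union bound, all errors are at most $T^{-10}$, except with probability at most $12dT^{-4}\le T^{-3}$. Assume this event.

Select any test pair with $\|\hat a\|\ge T^{-8}$ and $s|\hat b|\le\|\hat a\|/T$. One exists by (B.3). Return $n=\hat a/\|\hat a\|$ and the base point $w$.

**4. Verification.** Since $\|u-m\|\le3$, inequality (B.1) gives $\langle\hat a,u-m\rangle\le s|\hat b|+4T^{-10}$. Hence

$$\langle n,u-w\rangle\le T^{-1}+4T^{-2}+\|m-w\|\le\frac1{4d}.$$

Finally, $f(y)=f_0(c+Ay)$ for an $\hat L/\eta$-Lipschitz function $f_0$. Thus $\|A^{-\top}a\|\le s\hat L/\eta$, and

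$$\|A^{-\top}n\|\le T^8\big(T^{-7}\hat L/\eta+T^{-10}\|A^{-1}\|\big).$$

This is the second inequality of (3.1). ∎

### Proof of Lemma 3.3

Replacing $w$ by $0$ when $\langle n,w\rangle<0$ preserves the hypotheses. After this replacement,

$$\frac1{4d}\le\beta\le\frac5{4\sqrt d},\qquad \|z\|\le\frac32\sqrt d,\qquad\|v\|\le3,\qquad\langle n,z\rangle=d\beta+\frac14.$$

In particular, $\|P-I\|_F\le\lambda\|z\|\le1/2$, and

$$1+\frac\lambda{4d}\le\rho^2\le1+\lambda\beta+\frac92\lambda^2\le2.$$

It follows that $\|A'\|\le2\|A\|$.

By (3.1), $\beta-\langle n,u\rangle\ge0$. Also,
$$1+\langle z,u\rangle=1+\tfrac12\langle n,u\rangle+d\langle w,u\rangle\ge0.$$
Completing the square gives

$$0\le1-\|u\|^2+\lambda(\beta-\langle n,u\rangle)(1+\langle z,u\rangle)
=\rho^2-\big\|P^{1/2}\big(u-\tfrac\lambda2P^{-1}v\big)\big\|^2.$$

This says that $\|u'\|\le1$.

Next, $H'=\rho^{-2}A^{-\top}PA^{-1}$. Applying $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, to the eigenvalues of $P-I$ gives

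$$\log\frac{\det H'}{\det H}
\ge\lambda\langle n,z\rangle-\lambda^2\|z\|^2-d\lambda\beta-\frac92d\lambda^2
\ge\frac\lambda4-7d\lambda^2=\frac1{448d}.$$

For the trace, use (3.1) and $\|A^{-1}\|\le\sqrt{\operatorname{tr}H}$ to obtain

$$\rho^2\operatorname{tr}H'=\operatorname{tr}H+\lambda\langle A^{-\top}n,A^{-\top}z\rangle
\le\Big(1+\frac{\lambda\|z\|}{T^2}\Big)\operatorname{tr}H+\frac{T\hat L}\eta\sqrt{\operatorname{tr}H}.$$

The factor in parentheses is at most $1+\lambda/(4d)\le\rho^2$. Divide by $\rho^2$ and take square roots. ∎

## C Global Complexity Results

### Proof of Theorem 4.1

Initially $\|u\|\le1$ and $\|A\|=R$. Apply Lemmas 3.1 and 3.2 at each iteration, conditionally on the past, until an $\varepsilon$-solution is queried. As long as their conclusions hold, the algorithm does not stop early. The point $w$ is a convex combination of two samples, so it inherits the inequalities of Lemma 3.1. Lemma 3.3 therefore applies and preserves the standing hypotheses. The total failure probability is at most $4T^{-2}\le1/T$.

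Suppose that no failure occurs and no $\varepsilon$-solution is queried. After $T$ iterations, Lemma 3.3 gives

$$\log\det(R^2H)\ge\frac T{448d},\qquad
R\sqrt{\operatorname{tr}H}\le\sqrt d+\frac{T^2\hat LR}\eta\le2T^2e^\Lambda.$$

Since $\det(R^2H)\le(R^2\operatorname{tr}H)^d$, we obtain $T\le896d^2(\Lambda+\log(2T^2))$. But $\log T\le15+3\Lambda$, so the right side is less than $10^5d^2\Lambda$. This is a contradiction.

Thus some queried point is an $\varepsilon$-solution, and the returned point has value at most $g^*+\varepsilon+2\tau\le g^*+2\varepsilon$. There are at most $T(T+T^{64})$ evaluations and $\operatorname{poly}(T)$ other operations. ∎

### Proof of Theorem 4.3

Let $\Delta=\{x\in\mathbb R^{d-1}_+:\sum_ix_i\le1\}$ and $\mathcal X=\Delta\times[0,1]$. After a translation, this set satisfies Assumption 1 with $r=1/(2d)$ and $R=2$. In this proof, $x_i$ denotes a coordinate.

**1. A hidden region.** Put $m=\lceil4/\delta\rceil\le5/\delta$ and $s=\lfloor(d-1)/m\rfloor\ge1$. Form $s$ disjoint blocks of $m$ coordinates, and let $S$ contain one coordinate from each block. Set $x^*=\mathbf1_S/s$.

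Choose a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\delta/2]$ and $1$ on $[\delta,\infty)$, with $\psi'=O(1/\delta)$ and $\psi''=O(1/\delta^2)$. Define

$$\Psi(x)=\prod_{i\in S}\psi(sx_i),\qquad g_0(x)=3-\Psi(x)\,(3-\|x-x^*\|^2).$$

Both $\Psi$ and $3-\|x-x^*\|^2$ are nonnegative on $\Delta$ and nondecreasing along segments toward $x^*$. Hence $g_0$ is coherent, with $g_0(x^*)=0$.

After moving a fraction $\delta$ toward $x^*$, we have $\Psi=1$. Since $g_0(x)\ge\|x-x^*\|^2$, it follows that

$$g_0(x+\delta(x^*-x))=(1-\delta)^2\|x-x^*\|^2\le(1-\delta)g_0(x). \tag{C.1}$$

As $s\le\delta d/4$, the gradient and Hessian of $g_0$ have norms $O(s^{3/2}/\delta)=O(d^{3/2})$ and $O(s^3/\delta^2)=O(d^3)$.

**2. Strict coherence.** Fix the query budget $N$. Choose $2^{N+3}$ disjoint closed intervals of length $2w>0$ in $(0,1)$, and let $J=[t^*-w,t^*+w]$ be one of them.

Take a smooth $\phi$ with $\phi(t)=-t$ to the left of $J$, $\phi(t)=t$ to the right of $J$, $\phi(t^*)=-2$, and $(t-t^*)\phi'(t)>0$ for $t\ne t^*$. Take a smooth $\chi\ge0$ supported in $J$ and equal to $1$ near $t^*$. Put

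$$p(x,t)=\phi(t)+\xi'\chi(t)\|x-x^*\|^2.$$

Then

$$\langle\nabla p,(x-x^*,t-t^*)\rangle=(t-t^*)\phi'(t)+\xi'\|x-x^*\|^2\big(2\chi(t)+(t-t^*)\chi'(t)\big).$$

On the support of $\chi'$, the first term is bounded away from zero. Thus, for small $\xi'>0$, the whole expression is positive except at $(x^*,t^*)$.

Let $g=g_0+\xi p$, with one $\xi>0$ so small that $\|\xi p\|_{C^2}\le1/4$ for all of the finitely many pairs $(S,J)$. Each such $g$ is variationally coherent. If $g-g^*>1$, then $g_0>1/2$. Since $p$ is coherent, (C.1) gives $\eta_\delta(1)\ge\delta/2$. The family in the theorem consists of these functions, over all $N$.

**3. Indistinguishability.** Choose $S$ and $J$ independently and uniformly. It suffices to bound the average success probability of a deterministic algorithm. Count its output as an additional query.

Consider a simulated run that answers a query $(x,t)$ with the function $3-\xi t$ if $t\le t^*$, and with $3+\xi t$ otherwise. This run does not depend on $S$. Its answer agrees with $g$ near the query unless $t\in J$, or $sx_i\ge\delta/2$ for all $i\in S$.

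The possible simulated runs form a binary tree with at most $2^{N+1}$ nodes. The query at each node meets at most one candidate interval. Hence some query has $t\in J$ with probability at most $1/4$.

For fixed $x\in\Delta$, let $k_j$ count the coordinates in block $j$ with $sx_i\ge\delta/2$. Then $\sum_jk_j\le2s/\delta$. The probability that all coordinates in $S$ have this property is

$$\prod_{j=1}^s\frac{k_j}m\le\Big(\frac2{\delta m}\Big)^s\le2^{-s}.$$

If neither exceptional event occurs, the true and simulated runs coincide, and the output has $g-g^*\ge g_0=3$. The success probability is therefore at most $1/4+(N+1)2^{-s}$. For this to reach $1/2$, we need $N+1\ge2^{s-2}\ge2^{\delta(d-1)/5-3}$. ∎

### Proof of Theorem 4.5

We use two classical facts [7, §1.3].

* *Denjoy–Carleman theorem.* Suppose $\sum M_{k-1}/M_k=\infty$. If $|\phi^{(k)}|\le C^{k+1}M_k$ on an interval for all $k\ge0$, and $\phi$ vanishes to infinite order at one point, then $\phi=0$.
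* *Bump functions.* If $a_0\ge a_1\ge\dots>0$ have finite sum $a$, there is a smooth probability density $\omega$ supported in $[0,a]$ with $|\omega^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k$.

**Part 1.** Let $\mathcal P$ be the set of smooth $p$ on $[0,1]$ with $p(0)=0$, $p(1)\ge\varepsilon$, and $|p^{(k)}|\le2^kM_k$ for $k\ge1$. By the Arzelà–Ascoli theorem, $\mathcal P$ is compact in $C^\infty$. No member vanishes to infinite order at $0$. Hence there are $n$ and $c>0$ such that

$$\max_{1\le k\le n}|p^{(k)}(0)|\ge c\quad\text{for all }p\in\mathcal P.$$

The degree-$n$ Taylor polynomial of $t\mapsto p(\delta t)$ thus has a coefficient of magnitude at least $c\delta^n/n!$. By equivalence of norms, its supremum norm on $[0,1]$ is $\Omega(\delta^n)$, while the remainder is $O(\delta^{n+1})$. Therefore $\max_{[0,\delta]}|p|\ge c'\delta^n$ for small $\delta$. After reducing $c'$, this holds for all $\delta\le1$.

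If $g\in\mathcal C_d$ is coherent and $g(x)>g^*+\varepsilon$, then $p(s)=g(x)-g(x_s)$ is a nondecreasing member of $\mathcal P$. Thus $\eta_\delta(\varepsilon)\ge c'\delta^n$, with $c'$ and $n$ independent of $d$. Theorem 4.1, applied with accuracy $\varepsilon/2$, has $\Lambda=O_\varepsilon(\log d)$ and proves the claim.

**Part 2.** The ratios $\mu_k=M_k/M_{k-1}$ are nondecreasing and have summable reciprocals, so $k/\mu_k\to0$. Take $a_j=8/\mu_{\max(j+1,j_0)}$, with $j_0$ so large that $\sum a_j<1/64$. Integrating the resulting bump function gives a nondecreasing $\psi$ with

$$\psi(0)=-1,\qquad \psi=0\text{ on }[1/64,\infty),\qquad|\psi^{(k)}|\le C4^{-k}M_k.$$

Along any line parametrized at unit speed, $\psi(\|x-c\|^2)$ has the form $\psi(t^2+b)$ with $b\ge0$. Its $k$-th derivative is

$$\sum_{j\le k/2}\binom{k-j}j\frac{k!}{(k-j)!}(2t)^{k-2j}\psi^{(k-j)}(t^2+b).$$

On the support, $|2t|\le1$. Since $i\le\mu_i$ for all large $i$, we have $\frac{k!}{(k-j)!}M_{k-j}\le C'M_k$. The sum is therefore at most $CC'M_k\sum_j2^{-(k-j)}\le2CC'M_k$ in absolute value.

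Consequently, for some $\varepsilon>0$ independent of $d$ and all small $\xi>0$, the functions

$$g_c(x)=2\varepsilon\psi(\|x-c\|^2)+\xi\|x-c\|^2,\qquad\|c\|\le1/2,$$

belong to $\mathcal C_d$ and are variationally coherent. Take $4\xi$ below the tolerance, and let the oracle omit the second term.

A volume argument gives $2^d$ choices of $c$ at mutual distance at least $1/4$. The open balls $B(c,1/8)$ are then disjoint. Outside the correct ball, the oracle reports $0$ and no point is an $\varepsilon$-solution. For a uniformly chosen $c$, an algorithm with $N$ queries therefore succeeds with probability at most $(N+1)2^{-d}$. ∎

### Proof of Theorem 4.6

Let $n$ be the input length. By parametrizing the affine hull, and adding a dummy coordinate if needed, we may assume that $\mathcal X$ is full-dimensional and $d\ge2$. We use the standard size bounds for rational polyhedra [14, Ch. 10], together with three facts.

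* *Markov brothers' inequality.* A polynomial $p$ of degree at most $k$ satisfies $\max_{[0,S]}|p'|\le(2k^2/S)\max_{[0,S]}|p|$.
* *Hoffman's bound* [6]. The distance from a point to a nonempty set $\{x:Cx\le b\}$ is at most a constant, depending only on $C$, times the largest constraint violation. For rational $C$ of length $\operatorname{poly}(n)$, Cramer's rule bounds the constant by $2^{\operatorname{poly}(n)}$.
* *Shallow-cut ellipsoid method* [4, §3.3]. Let $K\subset B(0,R)$ be closed and convex. The method maintains a rational ellipsoid $E=\{x:(x-a)^\top Q^{-1}(x-a)\le1\}\supset K$. At each step it must be given a rational $p\ne0$ with $\langle p,x-a\rangle\le\|p\|_Q/(d+1)$ on $K$, where $\|p\|_Q^2=p^\top Qp$. It reaches any prescribed volume $v$ in oracle time polynomial in $d$, $\log R$ and $\log(1/v)$.

**Part 1: bounded domains.** Here we can take $1\le L,R\le2^{\operatorname{poly}(n)}$, and we may assume $\varepsilon\le1$. Put

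$$N=\binom{d+k}k,\qquad\beta=\frac1{3(d+1)},\qquad\Gamma=2k^2N\Big(\frac{4kd}\beta\Big)^k,\qquad K=\mathcal X\cap B\Big(x^*,\frac\varepsilon{3NL\Gamma}\Big).$$

The set $K$ contains a copy of $\mathcal X$ contracted toward $x^*$ by the factor $\varepsilon/(6NL\Gamma R)$. Hence its volume has a computable lower bound $2^{-\operatorname{poly}(n)}$.

Given $E$, compute a rational matrix $W$ with $Q/4\preceq WW^\top\preceq Q$, by rounding the square roots in an $LDL^\top$ factorization. Consider the $N$ points

$$x^\alpha=a+\beta W\alpha/k,\qquad\alpha\in\mathbb Z_{\ge0}^d,\quad\textstyle\sum_i\alpha_i\le k.$$

They include $a$, and satisfy $\langle p,x^\alpha-a\rangle\le\beta\|p\|_Q$ for every $p$. If one is infeasible, a violated constraint supplies a valid cut. Otherwise, let $\bar x$ maximize $\|\nabla g(x^\alpha)\|_Q$ among these points, and use

$$p=\nabla g(\bar x)+\frac1{2N}\sum_\alpha\nabla g(x^\alpha).$$

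We claim that this cut is valid whenever $K\subset E$ and $g(a)>g^*+\varepsilon$.

The polynomial $q(x)=\langle\nabla g(x),x-x^*\rangle$ has degree at most $k$, is nonnegative on $\mathcal X$, and vanishes at $x^*$. By the Markov brothers' inequality,

$$\varepsilon<g(a)-g^*=\int_0^1q(x^*+t(a-x^*))\,\frac{dt}t\le2k^2\max_E|q|.$$

Write $x\in E$ as $a+\beta Wy$, so that $\|y\|\le2/\beta$. Set $y_0=1-\sum_{i\ge1}y_i$ and $\alpha_0=k-\sum_{i\ge1}\alpha_i$. The Lagrange polynomial of the node $x^\alpha$ is

$$\prod_{i=0}^d\ \prod_{0\le j<\alpha_i}\frac{ky_i-j}{\alpha_i-j}.$$

It has $k$ factors, each of magnitude at most $4kd/\beta$. Interpolating $q$ therefore gives $\max_\alpha q(x^\alpha)\ge\varepsilon/\Gamma$.

In particular, $\|p\|_Q\ge\frac12\|\nabla g(\bar x)\|_Q>0$. Using $\langle\nabla g(x),x^*-a\rangle=\langle\nabla g(x),x-a\rangle-q(x)$ at each node, we obtain

$$\langle p,x^*-a\rangle\le\frac32\beta\|\nabla g(\bar x)\|_Q-\frac\varepsilon{2N\Gamma}\le\frac{\|p\|_Q}{d+1}-\frac\varepsilon{2N\Gamma}.$$

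Since $\|p\|\le3L/2$, the cut holds on all of $K$, as claimed.

Run the method for the time needed to reach a volume below the lower bound on $\operatorname{vol}K$, stopping if $p=0$. Return the best feasible point $a$ encountered. If none of these points were an $\varepsilon$-solution, every cut would be valid. The final ellipsoid would then contain $K$, which is impossible.

**Part 2: unbounded domains.** Fix $k$. We show that some center has norm at most $2^{\operatorname{poly}(n)}$. Intersecting $\mathcal X$ with a box then reduces the problem to Part 1. Below, $B$ denotes a quantity bounded by $2^{\operatorname{poly}(n)}$, which may change between occurrences.

Let $x^*$ be a center of smallest norm, and put $D=1+\|x^*\|$. For $0<\kappa\le1$, call a polyhedral cone $C$ *$\kappa$-good* if it lies in the recession cone of $\mathcal X$, has a rational description of length $\operatorname{poly}(n)$, and satisfies

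$$\operatorname{dist}(x^*,C)\le BD^{1-\kappa}.$$

The recession cone itself is $1$-good. For $v\in V=\operatorname{span}C$, expand

$$g(x+v)=\sum_{i=0}^jg_i(x,v),$$

with $g_i$ homogeneous of degree $i$ in $v$, and with $j=j(C)\ge0$ minimal. We claim that if $C$ is $\kappa$-good and $j\ge1$, then some $\kappa/(2j)$-good cone $C'$ has $j(C')<j$.

Project $x^*$ onto $C$ to write $x^*=w+Dc$, with $c\in C$, $\|c\|\le1$ and $\|w\|\le BD^{1-\kappa}$. Let $h(x,v)$ be the derivative of $g_j(x,\cdot)$ at $v$ in the direction $c$. Let

$$U=\{(x,v)\in\mathcal X\times C:\|x\|\le B,\ \|v\|\le1\}.$$

For a suitable $B$, this set contains a ball of radius $1/B$ in $\mathbb R^d\times V$.

Fix $(x,v)\in U$ and $t\ge1$. Inequality (2.1) at $x+tv$ gives

$$D\langle\nabla g(x+tv),c\rangle\le\langle\nabla g(x+tv),x-w\rangle+t\frac d{dt}g(x+tv)\le BD^{1-\kappa}t^j.$$

The left side is at least $D\,(t^{j-1}h(x,v)-Bt^{j-2})$. Taking $t=D^{\kappa/2}$ yields $h\le BD^{-\kappa/2}$ on $U$.

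To obtain a two-sided bound, consider $\phi(s)=g_j(x,v+sc)$ for $s\ge0$. We have $\phi\ge0$, because $g$ is bounded below along feasible rays. By homogeneity,
$$\phi'(s)=h(x,v+sc)\le BD^{-\kappa/2}(1+s)^{j-1}.$$
Hence $0\le\phi\le B$ on $[0,S]$, where $S=D^{\kappa/(2j)}$. The Markov brothers' inequality gives

$$|h(x,v)|=|\phi'(0)|\le B/S\quad\text{on }U.$$

Since $U$ contains a ball of radius $1/B$, all coefficients of $h$ are at most $B/S$ in magnitude, in a rational basis of $V$ of polynomial length. These coefficients are linear functions of $c$, with rational data of polynomial length. Let $C'$ be the subcone of $C$ on which they vanish. Hoffman's bound gives $\operatorname{dist}(c,C')\le B/S$, so $C'$ is $\kappa/(2j)$-good. Euler's identity shows that $g_j(x,v)=0$ for $v\in\operatorname{span}C'$. This proves the claim.

After at most $k$ steps we reach a $\kappa$-good cone with $j=0$ and $\kappa\ge1/(2^kk!)$. All descriptions still have polynomial length, because $k$ is fixed. Now $g$ is invariant under translations by $V$, so every point of $\mathcal X\cap(x^*+V)$ is a center by (2.1).

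Write $x^*+V=w+V$ with $\|w\|\le BD^{1-\kappa}$. Hoffman's bound, applied at the origin, gives a point of $\mathcal X\cap(w+V)$ with norm at most $B(1+\|w\|)$. By the minimality of $x^*$, we get $D\le BD^{1-\kappa}$. Hence $D\le B^{1/\kappa}=2^{\operatorname{poly}(n)}$. ∎
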